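\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\coNP}{\textsf{coNP}}
\newcommand{\NEXP}{\textsf{NEXP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\Comp}{\textsc{Comp}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Completing a list of signs to a chirotope of unbounded rank is NEXP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chirotopes are the sign mappings that abstract the orientations of point sets. Deciding whether a partial sign mapping extends to a chirotope is known to be \NP-complete in rank~3, and it lies in \NP{} for every fixed rank. We show that the problem is \NEXP-complete when the rank is part of the input and the prescribed signs are given as a list. This holds for arbitrary chirotopes, for uniform ones, and for acyclic uniform ones. Hence, without any complexity assumption, the problem is neither in \NP{} nor in \coNP. The same question for actual point sets lies in \PSPACE, so the combinatorial relaxation is strictly harder than the geometric problem unless $\PSPACE=\NEXP$.
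\end{abstract}

\section{Introduction}

Many questions in discrete geometry ask whether there is a point set in which certain simplices have prescribed orientations. A standard approach is to forget the coordinates and to ask only for a \emph{chirotope}, or oriented matroid, with these signs. This is a finite completion problem which can be handed to a SAT solver. It has been used, for instance, to show that certain triangulated surfaces have no polyhedral embedding \cite{BG,Schewe}.

Knuth \cite{Knuth} proved that the completion problem is \NP-complete for CC-systems, the acyclic uniform chirotopes of rank~3. The same holds without acyclicity \cite{Baier,Tsch}. Bergold, Scheucher and Schr\"oder \cite{BSS} began a systematic study of completion problems for sign mappings. They proved \NP-completeness for thousands of structures, including a generalization of acyclic chirotopes in every even rank $r\ge4$.

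All of these results fix the rank, so that a completion is a certificate of polynomial size. In high dimension, a short list of signs constrains an object of exponential size. One might hope that only a small part of this object matters. For point sets something of this kind is true: they are described by $nr$ coordinates, and their existence can be decided in polynomial space. We show that for chirotopes there is no such shortcut.

\subparagraph{Results}
If the rank is part of the input and the signs are given as a list, then chirotope completion is \NEXP-complete (Theorem~\ref{thm:main}). Only the signs $+$ and $-$ are prescribed, and a single reduction covers every class between the acyclic uniform chirotopes and all chirotopes. As a consequence, neither completability nor its failure has short certificates (Corollary~\ref{cor}).

The reduction represents a bit by two almost identical elements. A tuple with $k$ bits has $2^k$ versions, so its sign is a Boolean function. In Section~\ref{sec:gadgets} we use polynomially many signs to impose one gadget on all versions at once. The main difficulty is the converse, where exponentially many independent choices have to be assembled into one chirotope. This is done in Section~\ref{sec:comb}.

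\subparagraph{Related work}
The division into propagator gadgets, clause gadgets and a combination lemma follows \cite{BSS}. Their lemma fills all remaining tuples with $+$, which is not possible for chirotopes. Ours resolves the degeneracies of a vector configuration one by one, a classical source of non-realizable examples; see \cite[Chapter~7]{OM}. The gadget of Section~\ref{sec:stab} is a version of the oriented matroid theory of K-matrices of Foniok, Fukuda and Klaus \cite{FFK}. That functions with restricted dependencies lead to \NEXP{} goes back to Peterson and Reif \cite{PR}.

\NP-hardness is also known for orientability of matroids \cite{RG} and for distances in mutation graphs \cite{Marc}. Extension problems for set functions given by a list of values are studied in \cite{BK}. We know of no earlier lower bound beyond \NP-hardness for chirotope completion.

\section{Preliminaries}

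We identify signs with $\pm1$, so that ${-}<{+}$. We write $S+x$ and $S-x$ for adding and removing an element. The tuple $B[x\to y]$ arises from $B$ by replacing $x$ with $y$. Sets of integers are read as increasing tuples.

A \emph{sign mapping of rank $r$} on $[n]$ assigns a sign to every $r$-subset. We extend it to an alternating function on $r$-tuples. It is a \emph{uniform chirotope} if for every $(r-2)$-set $A$ and four further elements $a,b,c,d$, writing $[xy]=\chi(A,x,y)$,
\begin{equation}\tag{GP}
[ab][cd],\qquad -[ac][bd],\qquad [ad][bc]\qquad\text{are not all equal.}
\end{equation}
This is a list of forbidden patterns on $r+2$ elements. For determinants of real vectors the three products sum to zero, so vectors in general position give a uniform chirotope.

We use the following standard facts on uniform chirotopes \cite[Chapter~3]{OM}.
\begin{enumerate}
\item[(C1)] Every $(r+1)$-set has a signing $C$, unique up to negation and called its \emph{circuit}, such that $\chi(B[x\to y])=-C(x)C(y)\chi(B)$ whenever the set is $B+y$ and $x\in B$. For vectors, $C$ lists the signs of the linear dependence.
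\item[(C2)] If $C\ne-C'$ are circuits with opposite signs at $x$, then some circuit avoids $x$ and takes each of its signs from $C$ or from $C'$.
\item[(C3)] For a circuit $C$ and an $(r-1)$-set $A$, both $+$ and $-$ occur among the products $C(y)\chi(A,y)$.
\end{enumerate}
A chirotope is \emph{acyclic} if no circuit is entirely positive. General chirotopes may take the value $0$. We only need that each of them can be perturbed to a uniform chirotope without changing its nonzero values \cite[Section~7.7]{OM}.

\begin{problem}[$\mathcal C$-\Comp]\label{prob}
Given $n$ and $r$ in unary and a list of $r$-subsets of $[n]$, each with a sign $+$ or $-$, is there a chirotope of rank $r$ on $[n]$ in the class $\mathcal C$ which has these signs?
\end{problem}

If $r$ is fixed, or if the input has an entry for each of the $\binom nr$ subsets, then the problem for uniform chirotopes is in \NP.

\section{Hard structures}

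\begin{theorem}\label{thm:main}
Let $\mathcal C$ be a class of chirotopes that contains all acyclic uniform chirotopes. With the rank in the input and the signs given as a list, $\mathcal C$-\Comp{} is \NEXP-hard under polynomial-time many-one reductions. It is \NEXP-complete for acyclic uniform chirotopes, for uniform chirotopes, and for all chirotopes.
\end{theorem}

\begin{corollary}\label{cor}
For these classes, Problem~\ref{prob} is neither in \NP{} nor in \coNP. For some $c>0$, no algorithm, even a nondeterministic one, solves all instances of size $s$ in time $O(2^{s^c})$.
\end{corollary}

\begin{proof}
By the nondeterministic time hierarchy \cite{SFM}, some language in \NEXP{} cannot be decided in nondeterministic time $O(2^k)$ on inputs of length~$k$. Reducing it to our problem gives the time bound and excludes \NP. Membership in \coNP{} would give $\NP\subseteq\NEXP\subseteq\coNP$, and hence $\NP=\coNP=\NEXP$, which is false.
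\end{proof}

In contrast, the existence of vectors or points with the listed signs is an existential sentence over the reals. This sentence has polynomial size because determinants have small arithmetic circuits, so it can be decided in \PSPACE{} \cite{Canny}.

\section{Proof of Theorem~\ref{thm:main}: the gadgets}\label{sec:gadgets}

For membership in \NEXP, guess the at most $2^n$ signs and check (GP), and acyclicity if required. The problem for all chirotopes coincides with the uniform one by perturbation.

For hardness we reduce from \textsc{Succinct 3SAT}, which is \NEXP-complete \cite{PY}, \cite[Chapter~20]{Pap}. Here a formula $\phi$ is given by a Boolean circuit that maps the binary index of a clause to its three literals. We construct a list $\sigma_\phi$ with two properties. If it has a uniform completion, then $\phi$ is satisfiable. If $\phi$ is satisfiable, then it has an acyclic uniform completion. This proves the theorem.

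\subsection{Systems of Boolean functions}

A \emph{system} has a finite set $Z=X\sqcup Y$ of \emph{bits} and finitely many \emph{symbols} $P$, each with a support $\supp P\subseteq Z$. It further consists of
\begin{itemize}
\item \emph{equations} $Q=P|_{j=b}$, where $j\in\supp P$, $\supp Q=\supp P-j$ and $b\in\{0,1\}$;
\item a symbol $F$ with nonempty support that occurs in some equation;
\item three distinct symbols $P_1,P_2,P_3$ with the same support.
\end{itemize}
An \emph{address} is an element $\alpha\in\{0,1\}^Z$. \emph{Raising} a bit means changing it from $0$ to $1$. A \emph{solution} assigns to each symbol a function from addresses to signs, depending only on its support, such that all equations hold and
\[
F(\mathbf 0)=-,\qquad F(\mathbf 1)=+,\qquad P_2(\alpha)\in\{P_1(\alpha),P_3(\alpha)\}\quad\text{for all }\alpha .
\]
A solution is \emph{good} if all its functions are monotone increasing, $P_1$ depends only on $X$, and $P_3$ depends only on~$Y$.

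\begin{lemma}\label{lem:system}
One can compute in polynomial time a system that has a good solution if $\phi$ is satisfiable, and no solution otherwise.
\end{lemma}

\begin{proof}
\emph{Substitution.} Let $j\in\supp P$, and let $h$ be a monotone function of bits $k,l\ne j$, where $k=l$ is allowed. We can force a new symbol $R$ with support $(\supp P-j)\cup\{k,l\}$ to equal $P$ with $h$ substituted for $j$. For each assignment $\beta$ of $k,l$, restrict $R$ to $\beta$ by a chain of equations. Restrict $P$ to $j=h(\beta)$, and to $\beta$ on those of $k,l$ in its support, by a second chain. Let both chains end in the same new symbol.

Repeating this gate by gate, starting at the outputs, we can compose $P$ with any monotone circuit. We use fresh bits for the inner gates and the inputs, and rename the inputs at the end. Projection gates allow renaming and unused inputs. If $P$ is monotone, then so are all the new functions.

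\emph{Betweenness.} Regard the literals of $\phi$ as separate unknowns. A constraint $(a,b,c)$ requires that $b$ has the value of $a$ or of $c$. Take $(x,\mathrm{false},\neg x)$ for each variable $x$. For each clause $l_1\vee l_2\vee l_3$ take $(l_1,y,l_2)$ and $(y,\mathrm{true},l_3)$ with a new unknown $y$. These constraints are satisfiable exactly if $\phi$ is. After repeating constraints, we may index them by the strings of $m$ bits. Encode each unknown by its binary name followed by the complement of that name. These codewords form an antichain. Encode false and true by $0\dots0$ and $1\dots1$.

For $x\in\{0,1\}^{2m}$ of weight $|x|=m$, let $a(x),b(x),c(x)$ be the three codewords of the constraint indexed by the first $m$ bits of $x$. Let all three be $0\dots0$ if $|x|<m$, and $1\dots1$ if $|x|>m$. These maps have monotone circuits of polynomial size by Berkowitz's argument for slice functions \cite{Berk}. Indeed, push all negations to the inputs, replace $\neg x_i$ by the threshold function $\sum_{k\ne i}x_k\ge m$, and correct the values outside the slice with two more thresholds.

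Take a symbol $F$ on the bits of a codeword, and a symbol $P_2$ on two registers $x,y$ of $2m$ bits each. Let $Y$ consist of the bits of $y$, and let $X$ contain all other bits. By substitution, require
\[
P_1(x,y)=F(a(x)),\qquad P_3(x,y)=F(c(y)),\qquad P_2(x,x)=F(b(x)).
\]
For the last condition, the two substitutions end in the same symbol. In any solution, $F$ satisfies all constraints.

Conversely, extend a satisfying assignment of the constraints to a monotone function $F$. Let $P_2(x,y)$ be $+$ if $|x|+|y|>2m$, and $-$ if $|x|+|y|<2m$. If $|x|+|y|=2m$, let it be $F(b(x))$ for $x=y$ and $P_1(x,y)$ otherwise. This function is monotone. In the first case one register has weight above $m$, so $P_1$ or $P_3$ is $+$. The second case is symmetric. Hence we obtain a good solution.
\end{proof}

\subsection{The network}

Take a \emph{hub} for each symbol, with the same support, and two \emph{clause hubs} $K_\vee,K_\wedge$ with support $\supp P_2$. Hubs are joined by directed \emph{wires}. An equation $Q=P|_{j=b}$ gives wires $P\to Q$ and $Q\to P$, both with \emph{guard} $(j,b)$. In addition there are six unguarded wires
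\[
P_2\to K_\vee,\quad K_\vee\to P_1,\quad K_\vee\to P_3,\qquad
P_1\to K_\wedge,\quad P_3\to K_\wedge,\quad K_\wedge\to P_2 .
\]
Let $\Delta\ge3$ be the largest number of wires at a hub, increased by one if necessary so that the rank $r=|Z|+\Delta+3$ is odd.

The set $W$ consists of an element $g$, all bits $j$, a placeholder $j^*$ for each bit, $\Delta$ private \emph{labels} for each hub and each wire, and one extra element. For $K\subseteq Z$ and a set $S$ of $\Delta$ labels, put
\[
I(K,S)=\{g\}\cup K\cup\{j^*:j\in Z\setminus K\}\cup S .
\]
This set has $r-2$ elements. We now select some of these sets as \emph{nodes}. A hub becomes the node given by its support and its labels. At each hub, assign distinct labels to the incident wires.

For a wire, list the labels of its tail, starting with the assigned one, then its own labels, and then the labels of its head, ending with the assigned one. Let $S_0,\dots,S_{2\Delta}$ be the windows of $\Delta$ consecutive entries in this list. If tail and head have supports $K$ and $K'$, the wire becomes the directed path
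\[
I(K,S_0)\to\dots\to I(K,S_\Delta)\to I(K',S_\Delta)\to\dots\to I(K',S_{2\Delta}).
\]
If the wire has guard $(j,b)$, the middle arc exchanges $j$ and $j^*$ and inherits the guard. Otherwise the two middle nodes coincide and this arc is omitted.

\begin{claim}\label{cl:net}
Two nodes satisfy $|I\setminus I'|=1$ if and only if they are joined by an arc. No three nodes are pairwise joined.
\end{claim}

\begin{proof}
For two hubs, and for two nodes of one wire, this is clear. Let $I$ be an inner node of a wire, and let $I'$ be a node outside this wire with $|I\setminus I'|=1$. Then $I$ has just one label of the wire, and $I'$ contains its other $\Delta-1$ labels. These belong to one end of the wire, so $I'$ is the neighbor of that hub on another wire. But that neighbor omits a different label of the hub, a contradiction. There are no triangles since all paths have length at least six.
\end{proof}

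For an arc $I\to I'$, the element of $I'\setminus I$ is an \emph{out-port} of $I$, and the element of $I\setminus I'$ is an \emph{in-port} of $I'$. The ports at the hubs are pairwise distinct labels. We can therefore identify $W$ with $[N]$ so that
\begin{itemize}
\item the extra element is $N$;
\item at the hub of each symbol, all in-ports precede all out-ports;
\item at each clause hub, the ports leading to or from $P_1,P_2,P_3$ appear in this order.
\end{itemize}
Nodes other than the clause hubs are \emph{ordinary}. An inner node has one in-port and one out-port, and these are distinct by Claim~\ref{cl:net}. For an ordinary node let $s_I=+$ if its in-ports precede its out-ports, and $s_I=-$ otherwise.

\subsection{The vectors}

Represent an integer $t$ by the vector $\gamma(t)=(1,t,\dots,t^{r-1})$. Besides $W$ we use the $(r-1)$-sets
\[
G_X=\{N+1,\dots,N+r-1\},\qquad G_Y=\{2-r,\dots,0\}.
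\]
For a bit $j$, let $G_j$ be $G_X$ if $j\in X$ and $G_Y$ if $j\in Y$, and put $u_j=\sum_{t\in G_j}\gamma(t)$.

For an $(r-1)$-set $J\subseteq W$ let $D_J(z)=\det(J,z)$. Then $D_J(\gamma(t))$ is a positive multiple of $\prod_{w\in J}(t-w)$. Since $r-1$ is even, $D_J$ is positive on $G_X\cup G_Y$.

Each node $I$ gets a new element with vector
\[
a_I=\sum_{w\in I}\lambda_{I,w}\,\gamma(w).
\]
The numbers $\lambda_{I,g}$ are pairwise distinct rationals in $[1,3/2]$, and $\lambda_{I,w}=1$ for all other $w\in I$. We put $\lambda_{I,w}=0$ for $w\notin I$.

The set $C_I=I+a_I$ is linearly dependent. Expanding $a_I$ shows that for every $r$-tuple $B\supseteq C_I$, every $j\in I$ and every vector $u$,
\begin{equation}\label{eq:node}
\det B[j\to u]=-\lambda_{I,j}\det B[a_I\to u].
\end{equation}

For an arc $I\to I'$ we always write $J=I\cup I'$ and $H=J+a_I+a_{I'}$. The $r+1$ elements of $H$ lie in a hyperplane. Move $a_I$ by $\varepsilon z$ and $a_{I'}$ by $\varepsilon z'$. Then an $r$-tuple $B$ in $H$ has determinant $\varepsilon\,\ell_B(p,q)+O(\varepsilon^2)$, where $p=D_J(z)$, $q=D_J(z')$, and, for $x\in J$,
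\begin{equation}\label{eq:ell}
\ell_{(J,a_I)}=p,\qquad \ell_{(J,a_{I'})}=q,\qquad
\ell_{(J[x\to a_I],\,a_{I'})}=\lambda_{I,x}\,q-\lambda_{I',x}\,p .
\end{equation}
For $j\in J$, moving $j,a_I,a_{I'}$ by $\varepsilon u,\varepsilon\lambda_{I,j}u,\varepsilon\lambda_{I',j}u$ keeps $H$ in a hyperplane. Therefore
\begin{equation}\label{eq:arc}
\det B[j\to u]=-D_J(u)\,\ell_B(\lambda_{I,j},\lambda_{I',j}),
\end{equation}
where the left side is read as $0$ if $j\notin B$. These formulas do not use the moment curve. They remain valid when the vectors of $W$ and the nonzero coefficients are perturbed.

Let $E_0$ consist of $W$, $G_X$, $G_Y$ and all $a_I$. The ground set of $\sigma_\phi$ arises from $E_0$ by replacing each bit $j$ with two \emph{copies} $j^0,j^1$ and by adding the auxiliary elements of the next subsection. For a tuple $B$ and an address $\alpha$, let $B^\alpha$ be the tuple in which every bit $j$ is replaced by $j^{\alpha_j}$. To prescribe a tuple \emph{geometrically} means to give it the sign of its determinant, where both copies of $j$ have the vector $\gamma(j)$. In the rest of this section, $\chi$ is any uniform completion of $\sigma_\phi$.

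\subsection{Stabilizer-Gadget}\label{sec:stab}

First add a tuple $U$ of $r-1$ elements, represented by the last $r-1$ unit vectors. Prescribe $\chi(x,U)=+$ for every other element $x$. This is geometric, because all other vectors have a positive first coordinate. By (C3), $\chi$ is acyclic.

Call a linearly independent $r$-tuple $B=(b_1,\dots,b_r)$ in $E_0$ \emph{stable} if $|B\setminus I|\le4$ for some node $I$. Up to order there are polynomially many such tuples. For each of them add new elements $e_i=b_i+\sum_k b_k$ for $i\in[r]$. They satisfy
\[
\det(e_1,\dots,e_r)=(r+1)\det B,\qquad r\,e_i=(r+1)\,b_i+\sum_{k\ne i}e_k .
\]
For each $i$, prescribe all $r$-subsets of $\{e_1,\dots,e_r,b_i\}$ geometrically. If $b_i$ is a bit, do this for both copies.

\begin{claim}\label{cl:stab}
If $B$ is stable, then $\chi(B^\alpha)=\sgn\det B$ for every address $\alpha$.
\end{claim}

\begin{proof}
Write $B^\alpha=(b_1,\dots,b_r)$ and $B_i=(b_1,\dots,b_i,e_{i+1},\dots,e_r)$. We show by induction on $i$ that for all $k>i$, the set $B_i+b_k$ has a circuit whose only negative element is $e_k$. For $i=0$ this is prescribed.

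Let $k>i+1$. Apply (C2) at $e_{i+1}$ to the circuits of $B_i+b_{i+1}$ and $B_i+b_k$. We obtain a circuit of $B_{i+1}+b_k$ in which only $e_k$ can be negative. It is negative because $\chi$ is acyclic. This completes the induction.

Now (C1), applied to $B_i+b_{i+1}$, gives $\chi(B_{i+1})=\chi(B_i)$. Hence $\chi(B_r)=\chi(B_0)=\sgn\det B$.
\end{proof}

\subsection{Bit-Gadget}

For each bit $j$, give the $r$-subsets of $G_j+j^0+j^1$ the signs of their determinants for the vectors $j^0=\gamma(j)$ and $j^1=\gamma(j)-u_j$. Subsets with only one copy get their geometric sign, since $u_j$ lies in the span of $G_j$. The resulting circuit has $j^0$ as its only negative element.

\begin{claim}\label{cl:bit}
Let $B$ be an $r$-tuple in $E_0$ that contains the bit $j$. Suppose that the tuples $B[j\to t]$ with $t\in G_j$ are stable and that their determinants have a common sign $\eta$. Then raising $j$ cannot change $\chi(B^\alpha)$ from $-\eta$ to $\eta$.
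\end{claim}

\begin{proof}
Otherwise, by Claim~\ref{cl:stab}, inserting $j^1$ or any $t\in G_j$ at the position of $j$ gives $\eta$, while inserting $j^0$ gives $-\eta$. This contradicts (C3).
\end{proof}

\subsection{Propagator- and Clause-Gadgets}

For a node $I$ and $w\in W\setminus I$, and for an arc $I\to I'$, define
\[
v_\alpha(I,w)=\chi\big((I+w)^\alpha,a_I\big),\qquad
\delta_\alpha(I,I')=\chi\big(J^\alpha[g\to a_I],a_{I'}\big).
\]
Here $I+w$ and $J$ are sorted before the bits are replaced. The last entries of $\sigma_\phi$ are the following.
\begin{enumerate}
\item[(P1)] $v_\alpha(I,N)=s_I$ for every ordinary node and $\alpha\in\{\mathbf 0,\mathbf 1\}$.
\item[(P2)] $\delta_\alpha(I,I')=+$ for every arc and $\alpha\in\{\mathbf 0,\mathbf 1\}$. If the arc has guard $(j,b)$, then $\alpha_j$ is first reset to $b$.
\item[(P3)] $v_{\mathbf 0}(I,w)=-$ and $v_{\mathbf 1}(I,w)=+$ for all ports $w$ of the hub $I$ of $F$.
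\end{enumerate}
These tuples have determinant zero and contain at most one copy of each bit, so they were not prescribed before. No set receives conflicting signs, and $\sigma_\phi$ is computable in polynomial time.

\begin{claim}\label{cl:prop}
For every address $\alpha$ the following hold.
\begin{enumerate}
\item[(a)] If $w_1<w_2<w_3$ lie in $W\setminus I$, then $v_\alpha(I,w_2)\in\{v_\alpha(I,w_1),v_\alpha(I,w_3)\}$.
\item[(b)] If an ordinary node $I$ has in-port $w$ and out-port $w'$, then $v_\alpha(I,w)\le v_\alpha(I,w')$.
\item[(c)] Let $I\to I'$ be an arc with $J=I+w=I'+w'$. If it has guard $(j,b)$, assume $\alpha_j=b$. Then $v_\alpha(I,w)\le v_\alpha(I',w')$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) Apply (GP) at address $\alpha$ to $A=I$ and $w_1,w_2,w_3,a_I$. Put $v_i=v_\alpha(I,w_i)$ and $\epsilon_i=(-1)^{|\{x\in I\,:\,x>w_i\}|}$. Then $[w_ia_I]=\epsilon_iv_i$, and Claim~\ref{cl:stab} gives $[w_iw_k]=\epsilon_i\epsilon_k$ for $i<k$. Hence $v_3,-v_2,v_1$ are not all equal.

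(b) Let $B=(I+N,a_I)$. By \eqref{eq:node}, $\det B[j\to t]=-D_{I+N}(\gamma(t))<0$ for all bits $j\in I$ and all $t\in G_j$. By Claim~\ref{cl:bit}, $v_\alpha(I,N)$ is increasing in $\alpha$. By (P1) it therefore always equals $s_I$. Now apply (a) to $w,w',N$. If $w<w'$, the value at $w'$ is $+$ or equals the value at $w$. If $w'<w$, the value at $w$ is $-$ or equals the value at $w'$.

(c) Let $B=(J[g\to a_I],a_{I'})$. For a bit $j\in I\cap I'$ and $t\in G_j$, formulas \eqref{eq:ell} and \eqref{eq:arc} give
\[
\det B[j\to t]=D_J(\gamma(t))\,(\lambda_{I',g}-\lambda_{I,g}).
\]
This is nonzero, and its sign is independent of $j$ and $t$. So $\delta_\alpha(I,I')$ is monotone in all these bits, in the same direction. By (P2) it equals $+$ at every address under consideration.

Write $[xy]=\chi(J^\alpha[g\to x],y)$. Claim~\ref{cl:stab} gives $[gN]=[a_IN]=[a_{I'}N]=+$. By (GP) for $g,a_I,a_{I'},N$, the signs $v_\alpha(I,w)$, $-v_\alpha(I',w')$ and $\delta_\alpha(I,I')=+$ are not all equal.
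\end{proof}

\begin{claim}
If $\sigma_\phi$ has a uniform completion, then $\phi$ is satisfiable.
\end{claim}

\begin{proof}
For a symbol $P$ with hub $I$, let $P(\alpha)$ be the maximum of $v_\alpha(I,w)$ over all in-ports $w$, or $-$ if there is none. These ports are labels, so the function depends only on $\supp P$. By (b), every out-port has value at least $P(\alpha)$. By (b) and (c), values do not decrease along a wire as long as $\alpha$ agrees with its guard.

The two wires of an equation thus give $Q=P|_{j=b}$. Part (a), applied at $K_\wedge$ and $K_\vee$, gives $\min(P_1,P_3)\le P_2\le\max(P_1,P_3)$. Finally, (P3) gives $F(\mathbf 0)=-$ and $F(\mathbf 1)=+$. So the system has a solution, and Lemma~\ref{lem:system} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: combination of gadgets}\label{sec:comb}

It remains to turn a good solution into a completion. We first build one chirotope for each address and then merge them.

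\subsection{One address}

Consider all elements introduced so far, but with each bit $j$ as a single element. For each bit add a temporary element $o_j$ with vector $-u_j$. Call the elements other than the $a_I$ \emph{free}. In a \emph{generic configuration}, the free vectors and the nonzero coefficients $\lambda_{I,w}$ are slightly perturbed so that all these numbers are algebraically independent. Each $a_I$ is the corresponding combination of the perturbed vectors of $I$.

\begin{claim}\label{cl:dep}
In a generic configuration:
\begin{enumerate}
\item[(a)] A dependent set with at most $r$ elements contains some $C_I$ or is an $r$-subset of some $H$.
\item[(b)] The span of $H$ contains no further element, and every $(r+1)$-set of rank less than $r$ is some $H$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) Let $S_0$ be the free part of the set. By Rado's theorem \cite{Rado}, generic vectors chosen from given subspaces are independent unless some $k$ of the subspaces span fewer than $k$ dimensions. Apply this modulo the span of $S_0$. We get a nonempty family $\Lambda$ of nodes, whose elements $a_I$ lie in the set, such that $S=S_0\cup\bigcup_{I\in\Lambda}I$ has rank less than $|S_0|+|\Lambda|\le r$. Free vectors are in general position, so $r-2\le|S|<|S_0|+|\Lambda|$.

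If $\Lambda=\{I\}$, then $S=S_0$, and the set contains $C_I$. Otherwise $|S|=r-1$ and $|S_0|+|\Lambda|=r$. By Claim~\ref{cl:net}, $\Lambda$ consists of the two ends of an arc, and the set is an $r$-subset of its $H$.

(b) The first statement follows from (a), applied to $J+x$, because $J$ contains only two nodes. An $(r+1)$-set of rank less than $r$ has at least two minimal dependent subsets. If one of them has $r$ elements, it spans the hyperplane of some $H$, and we are done. Otherwise the set contains $C_I$ and $C_{I'}$ for distinct nodes. Counting elements shows that these nodes are joined by an arc and that the set is its $H$.
\end{proof}

\begin{lemma}[The Combination Lemma]\label{lem:comb}
Fix a generic configuration. For every node let $z_I$ be a vector with $\det B[a_I\to z_I]\ne0$ for all $r$-tuples $B\supseteq C_I$. For every arc $I\to I'$ let $(p,q)$ be a pair on which no form $\ell_B$ vanishes, and such that
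\[
\sgn p=\sgn D_J(z_I),\qquad \sgn q=\sgn D_J(z_{I'}).
\]
Then the following is a uniform chirotope:
\[
\chi(B)=\begin{cases}
\sgn\det B&\text{if $B$ is independent,}\\
\sgn\det B[a_I\to z_I]&\text{if }B\supseteq C_I,\\
\sgn\ell_B(p,q)&\text{if }B\subseteq H.
\end{cases}
\]
\end{lemma}

\begin{proof}
For an arc, choose $\kappa,\kappa'>0$ with $D_J(\kappa z_I)=p$ and $D_J(\kappa'z_{I'})=q$. Move $a_I$ by $\varepsilon\kappa z_I$ and $a_{I'}$ by $\varepsilon\kappa'z_{I'}$. For small $\varepsilon>0$, this \emph{motion} realizes the stated signs on all independent tuples, on all tuples containing $C_I$ or $C_{I'}$, and on all tuples in $H$.

An $r$-set contains at most one $C_I$. It lies in at most one $H$, since two of these sets share at most $r-1$ elements. If both happen, then $I$ is an end of the arc, and the motion shows that the two rules agree. Together with Claim~\ref{cl:dep}, this shows that $\chi$ is well defined.

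Consider an instance of (GP). If one of the three products of determinants is nonzero, then two of them have opposite signs, and we are done. Otherwise each product has a vanishing factor. The pairs $xy$ with $\det(A,x,y)=0$ then contain a triangle or a three-edge star on $\{a,b,c,d\}$. Note that $A$ is independent by Claim~\ref{cl:dep}.

Suppose they contain the triangle $abc$. Then $A+a+b+c$ has rank less than $r$. So it is the set $H$ of an arc $I\to I'$, and $d$ is outside its span. A set $A+x+d$ can be dependent only if $A+x$ is $C_I$ or $C_{I'}$. Hence the motion of this arc realizes all six signs.

Suppose they contain the star at $a$ but no triangle. Then the other three determinants are nonzero, so $a$ lies in the span of $A$. Thus $A+a=C_I$ for some node, and moving $a_I$ by $\varepsilon z_I$ realizes all six signs. In both cases (GP) holds.
\end{proof}

The factors $\kappa,\kappa'$ depend on the arc. Only signs have to match between neighboring gadgets, and the resulting chirotope need not be realizable.

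\subsection{All addresses}

\begin{lemma}[The Doubling Lemma]\label{lem:double}
For each address $\alpha$ let $\chi_\alpha$ be a uniform chirotope on a common ground set containing the elements $j,o_j$ for $j\in Z$. Suppose that, whenever $\alpha'$ arises from $\alpha$ by raising $j$,
\begin{equation}\label{eq:mono}
\chi_\alpha(B)\ne\chi_{\alpha'}(B)\ \Longrightarrow\
j\in B,\quad o_j\notin B,\quad \chi_{\alpha'}(B)=\chi_\alpha(B[j\to o_j]).
\end{equation}
Replace each pair $j,o_j$ by $j^0,j^1$, and evaluate a tuple by $\chi_\alpha$ as follows. A single copy $j^b$ is read as $j$, with $\alpha_j=b$. If both copies occur, they are read as $j^0=j$ and $j^1=o_j$. The result is a uniform chirotope.
\end{lemma}

\begin{proof}
By \eqref{eq:mono}, the unspecified coordinates of $\alpha$ do not matter. We treat one bit at a time. The replacement for one bit does not involve the elements of another, so \eqref{eq:mono} is preserved for the remaining bits. It thus suffices to consider two chirotopes $\chi_0,\chi_1$ and one pair $j,o$.

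An instance of (GP) with at most one copy is an instance for $\chi_0$ or $\chi_1$. Suppose both copies occur. If $j^0\in A$, it is an instance for $\chi_0$ with $o$ in place of $j^1$. If only $j^1\in A$, it is an instance for $\chi_1$ with $o$ in place of $j^0$ and all three products negated.

There remains the case in which the four elements are $j^0,j^1,c,d$. The products are
\[
[jo][cd],\qquad -[j^0c][j^1d],\qquad [j^0d][j^1c].
\]
The last two are opposite unless exactly one of $[jc]$ and $[jd]$ depends on the copy. By symmetry let this be $[jc]$. Then \eqref{eq:mono} gives $[j^1c]=[oc]=-[j^0c]$, so the last two products both equal $[jd][oc]$. Now (GP) for $j,o,c,d$ in $\chi_b$ says that
\[
[jo][cd],\qquad -[j^bc][od],\qquad [jd][oc]
\]
are not all equal. The middle term takes both signs as $b$ varies. Hence the outer terms are opposite, as required.
\end{proof}

\subsection{The completion}

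Fix a good solution. We choose the data of Lemma~\ref{lem:comb} for every address, first in the unperturbed configuration. The following observation will give \eqref{eq:mono}.

\begin{claim}\label{cl:plane}
Let $z,z',d$ be vectors in a plane. Suppose that one linear form vanishes on $d$ and has the same nonzero sign on $z$ and $z'$. Suppose that another is negative on $z$ and positive on $z'$ and $d$. Then $z,d$ form a basis in which both coordinates of $z'$ are positive.
\end{claim}

\begin{proof}
We have $d\ne0$. The first form shows that $z,d$ are independent and that the coefficient of $z$ is positive. The second then shows that the coefficient of $d$ is positive.
\end{proof}

When this conclusion holds, we say that $z$ \emph{turns towards} $d$ on becoming $z'$. This is an open condition on $z,z',d$.

\subparagraph{Nodes}
Every ordinary node $I$ carries a function $f_I$ of the solution. A hub carries the function of its symbol. On a guarded wire, nodes before the guarded arc carry the function of the tail, and the others carry that of the head. On an unguarded wire, the ordinary nodes carry the function of the symbol at one of its ends.

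For each node and address we define a word of signs on the positions $0,\dots,N$. For an ordinary node it is
\[
(-s_I,\ f_I(\alpha),\dots,f_I(\alpha),\ s_I).
\]
For a clause hub it has $P_1(\alpha)$ before the middle port, $P_2(\alpha)$ at the middle port, and $P_3(\alpha)$ after it. Each word has at most one sign change, is increasing in $\alpha$, and depends only on the bits in $I$. Its last letter does not depend on $X$, and its first letter does not depend on $Y$.

Let $\pi(\tau)=\prod_{w\in I}(\tau-w)$. For a vector $z$, let $\varphi_z(t)$ be the scalar product of $z$ with the coefficient vector of the polynomial $(\tau-t)\pi(\tau)$. The map $z\mapsto\varphi_z$ identifies the plane $\mathbb R^r/\operatorname{span}I$ with the affine functions of $t$. For $w\in W\setminus I$, the sign of $D_{I+w}(z)$ is that of $\varphi_z(w)$.

For each word that occurs at $I$, fix a vector $z$ such that $\varphi_z$ has these signs on $0,\dots,N$ and has no zero outside the interval $(0,N)$. Let $z_I(\alpha)$ be the vector of the word at $\alpha$.

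For a bit $j$ we have $\varphi_{u_j}(t)=\sum_{\tau\in G_j}\pi(\tau)(\tau-t)$. Since $\pi$ has odd degree, this function is positive on $[0,N]$. Its zero lies to the right of $N$ if $j\in X$, and to the left of $0$ if $j\in Y$. Apply Claim~\ref{cl:plane}, evaluating at this zero and at a position whose letter changes. We obtain:
\begin{quote}
(N) If raising $j$ changes $z_I$, then $j\in I$ and $z_I$ turns towards $u_j$ modulo $\operatorname{span}I$.
\end{quote}

\subparagraph{Arcs}
For an arc $I\to I'$, let $f(\alpha)$ and $f'(\alpha)$ be the letters at its ports in the words of $I$ and $I'$. They are equal unless the arc has a guard $(j,b)$ and $\alpha_j\ne b$. Put $\delta(\alpha)=-$ in the following two cases, and $\delta(\alpha)=+$ otherwise:
\begin{itemize}
\item the arc has guard $(j,0)$ with $j\in I$, and $\alpha_j=1$;
\item the arc has guard $(j,1)$ with $j\in I'$, and $\alpha_j=0$.
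\end{itemize}
The solution is monotone, so $f\ge f'$ in these two cases and $f\le f'$ in all others. Thus $\delta=f'$ whenever $f\ne f'$. Define
\[
(p,q)=(3f-\delta,\ 3f'+\delta).
\]
Then $p,q,q-p$ have the signs $f,f',\delta$. If $p$ and $q$ have the same sign, their absolute values are $2$ and $4$. Hence $\lambda_{I,g}q-\lambda_{I',g}p$ also has the sign $\delta$. In particular, none of the forms \eqref{eq:ell} vanishes. Moreover:
\begin{quote}
(A) If raising $j$ changes $(p,q)$, then $j\in J$ and $(p,q)$ turns towards $(\lambda_{I,j},\lambda_{I',j})$.
\end{quote}
This follows from Claim~\ref{cl:plane} with the forms in the table.
\[
\begin{array}{c|c|c|c}
\text{position of }j&(\lambda_{I,j},\lambda_{I',j})&\text{sign is unchanged}&\text{sign changes from $-$ to $+$}\\\hline
I\cap I'&(1,1)&q-p&p\ \text{ or }\ q\\
I\setminus I'&(1,0)&q&p\ \text{ or }\ p-q\\
I'\setminus I&(0,1)&p&q\ \text{ or }\ q-p
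\end{array}
\]

\begin{claim}
If $\phi$ is satisfiable, then $\sigma_\phi$ has an acyclic uniform completion.
\end{claim}

\begin{proof}
Pass to a generic configuration, and let $u_j$ now denote the negative of the perturbed vector $o_j$. Perturb also the vectors fixed for the words, so that $\det B[a_I\to z_I]\ne0$ for all $B\supseteq C_I$. This is possible because $I+x$ is independent for $x\notin C_I$. Take the perturbations small enough to preserve all nonzero determinant signs, the strict inequalities above, and properties (N) and (A). These are finitely many open conditions, and the perturbation need not be computed. Lemma~\ref{lem:comb} gives a uniform chirotope $\chi_\alpha$ for every address.

We verify \eqref{eq:mono}. Suppose raising $j$ changes the sign of $B$. Then $B$ is dependent.

If $B\supseteq C_I$, then by (N) we have $j\in I$, and the new sign is that of $\det B[a_I\to u_j]$, which must be nonzero. By \eqref{eq:node}, this is the sign of $\det B[j\to o_j]$.

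If $B\subseteq H$, then by (A) the new sign is that of $\ell_B(\lambda_{I,j},\lambda_{I',j})$, which must be nonzero. Since $D_J(u_j)>0$, formula \eqref{eq:arc} shows that $j\in B$ and that this is again the sign of $\det B[j\to o_j]$.

In both cases $B[j\to o_j]$ is independent, so \eqref{eq:mono} holds. Lemma~\ref{lem:double} now gives a uniform chirotope $\chi$ on the ground set of $\sigma_\phi$.

This chirotope has all geometrically prescribed signs. It agrees with the bit gadgets, because a tuple containing both $j^0$ and $j^1$ is evaluated with $o_j=-u_j$ in place of $j^1$. The value $v_\alpha(I,w)$ is the letter at position $w$ of the word of $I$, which gives (P1) and (P3). By \eqref{eq:ell} we have $\delta_\alpha(I,I')=\delta(\alpha)$, which gives (P2). So $\chi$ is a completion, and it is acyclic by Section~\ref{sec:stab}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

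\section{Conclusion}

When the rank is unbounded, polynomially many prescribed orientations can force a chirotope to encode a satisfying assignment of an exponentially large formula. The proof uses the freedom to place the elements $a_I$ off the moment curve, so it does not cover signotopes, the sign mappings with at most one sign change on every $(r+1)$-set. Is their completion problem also \NEXP-complete in unbounded rank? It would also be interesting to know whether it is \NEXP-hard to decide if a simplicial sphere, given by its facets, is the boundary of a matroid polytope.

{\small
\begin{thebibliography}{99}
\bibitem{Baier} P.~Baier. NP-completeness of partial chirotope extendibility. arXiv preprint, 2005.
\bibitem{BSS} H.~Bergold, M.~Scheucher, and F.~Schr\"oder. Finding hardness reductions automatically using SAT solvers. arXiv:2402.06397, 2024.
\bibitem{Berk} S.~J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
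\bibitem{BK} U.~Bhaskar and G.~Kumar. Partial function extension with applications to learning and property testing. arXiv:1812.05821, 2018.
\bibitem{OM} A.~Bj\"orner, M.~Las Vergnas, B.~Sturmfels, N.~White, and G.~M. Ziegler. \emph{Oriented Matroids}. Cambridge University Press, 2nd edition, 1999.
\bibitem{BG} J.~Bokowski and A.~Guedes de Oliveira. On the generation of oriented matroids. \emph{Discrete Comput. Geom.} 24, 2000.
\bibitem{Canny} J.~Canny. Some algebraic and geometric computations in PSPACE. In \emph{Proc. STOC}, 1988.
\bibitem{FFK} J.~Foniok, K.~Fukuda, and L.~Klaus. Combinatorial characterizations of K-matrices. \emph{Linear Algebra Appl.} 434, 2011.
\bibitem{Knuth} D.~E. Knuth. \emph{Axioms and Hulls}. LNCS 606, Springer, 1992.
\bibitem{Marc} T.~Marc. Computing distances in braid-move graphs, higher Bruhat orders, and oriented-matroid mutation graphs is NP-hard. arXiv:2610.03808, 2026.
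\bibitem{Pap} C.~H. Papadimitriou. \emph{Computational Complexity}. Addison-Wesley, 1994.
\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. A note on succinct representations of graphs. \emph{Inform. and Control} 71, 1986.
\bibitem{PR} G.~L. Peterson and J.~H. Reif. Multiple-person alternation. In \emph{Proc. FOCS}, 1979.
\bibitem{Rado} R.~Rado. A theorem on independence relations. \emph{Quart. J. Math.} 13, 1942.
\bibitem{RG} J.~Richter-Gebert. Testing orientability for matroids is NP-complete. \emph{Adv. in Appl. Math.} 23, 1999.
\bibitem{Schewe} L.~Schewe. Nonrealizable minimal vertex triangulations of surfaces: showing nonrealizability using oriented matroids and satisfiability solvers. \emph{Discrete Comput. Geom.} 43, 2010.
\bibitem{SFM} J.~I. Seiferas, M.~J. Fischer, and A.~R. Meyer. Separating nondeterministic time complexity classes. \emph{J. ACM} 25, 1978.
\bibitem{Tsch} F.~Tschirschnitz. \emph{LP-related properties of polytopes with few facets}. PhD thesis, ETH Z\"urich, 2003.
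\end{thebibliography}
}

\end{document}
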